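\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\STADTFI}{\textsc{StAd-TFI}\xspace}
\DeclareMathOperator{\dist}{dist}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Near-Linear Runtime of\\ Structure-Adaptive Tree Field Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Roy, Samal, Zelich and Choromanski that their \textit{Structure-Adaptive Tree Field Integrator} (\STADTFI) runs in $O(n\log^2 n)$ time on every unweighted tree with $n$ vertices. The algorithm repeatedly deletes a diameter path or a centroid, whichever has the lower score. The difficult case is a winning path that misses the centroid. We settle it by sorting the branches at the centroid by size: the largest branches are paid for by a single term of the path's score, and the others are small enough to pay for themselves. The proof needs no optimization over component sizes and no charging scheme. The algorithm and its score are unchanged, and the refined bound in terms of backbone geometry follows as well.
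\end{abstract}

\section{Introduction and Related Work}
\label{sec:introduction}

Take an unweighted tree $T$ on $n\geq2$ vertices, a real number $x_v$ at each vertex, and an arbitrary kernel $f:\mathbb Z_{\geq0}\to\mathbb R$. \textit{Tree field integration} asks for the $n$ sums
\begin{equation}
w_u=\sum_{v\in T}f\bigl(\dist(u,v)\bigr)x_v,\qquad u\in T.
\label{eq:target}
\end{equation}
A tensor-valued field gives one such problem for each coordinate.

Evaluating these sums term by term takes quadratic time. \citet{choromanski2022block}, motivated by masked attention in Transformers, reduced this to $O(n\log^2 n)$ with balanced separators and the fast Fourier transform (FFT). \citet{choromanski2024fast} extended the method to weighted trees for a large class of kernels. The \STADTFI algorithm of \citet{roy2026} allows the separator to be a whole path, and uses a score to decide between a diameter path and a centroid. Their main result (their Theorem~2) is that this rule keeps the $O(n\log^2n)$ bound. The usual halving argument does not give this, because the chosen path can leave almost all vertices in one component (Appendix~\ref{app:example}).

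Two proofs can be read from \citet{roy2026}, and we know of no other. The one they present combines an analytic inequality for partitions of an integer (their Lemma~5), an amortized bound proved in three size regimes (their Lemma~6), and a charging argument. A shorter one is implicit in the proof of their Theorem~3, where the potential $t\log(t+1)$ is used to show that the subproblem sizes add up to at most $n\log_2(n+1)$. That estimate still rests on the analysis in their Lemma~5. It locates the maxima of a piecewise-defined function by differentiation, estimates the function at two points, and absorbs a quadratic error by a chain of numerical inequalities.

We follow the second route and remove its analytic part. The potential, the distinction between paths that contain the centroid and paths that miss it, and the elementary depth bounds come from \citet{roy2026}. Our contribution is the proof of Lemma~\ref{lem:main}. For a diameter path with $m$ vertices, we set aside the branch at the centroid that contains the path, together with the $m$ largest other branches. The depths of these branches fit into the interaction table of the path, and each remaining branch satisfies a one-line inequality. The comparison of the two scores then leaves no error term. To make the note self-contained, we also reprove the routine facts about exactness and the cost of a call.

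\section{Analysis of the \STADTFI Algorithm}
\label{sec:algo}

We describe the algorithm of \citet{roy2026} and state the results in this section; all proofs are in Appendix~\ref{app:proofs}. We use their computational model. Arithmetic is exact, and an arithmetic operation, a kernel evaluation or a membership test takes constant time. Logarithms are natural unless a base is shown, $|S|$ is the number of vertices of $S$, and
\[
\varphi(t)=t\log(t+1).
\]
Two classical facts are used. First, a tree with $s$ vertices has a \emph{centroid}, a vertex whose deletion leaves components of size at most $s/2$ \citep{jordan1869}. A centroid and a \emph{diameter path} (a longest path) can be found by a constant number of traversals. Second, two arrays with $O(a)$ rows and $O(b)$ columns can be convolved in $O(ab\log(2ab))$ operations by zero-padded FFTs \citep{cooley1965}.

\subsection{Backbone Decomposition}
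\label{sec:backbone}

A call on a subtree $S$ deletes a path $P=(p_1,\ldots,p_m)$ with $m\geq1$, its \emph{backbone}. It then recurses on the components $B_1,\ldots,B_k$ of $S-P$, its \emph{children}. Each child is joined to $P$ by a single edge. A one-vertex subtree is its own backbone and has no children.

For $u\in S$, let $p_{t(u)}$ be the nearest backbone vertex, and let the \emph{depth} $d(u)$ be the distance to it. Put
\[
n_\alpha=|B_\alpha|,\qquad
H_\alpha=\max_{u\in B_\alpha}d(u),\qquad
H=\max_{u\in S}d(u),\qquad
M=(H+1)m.
\]
We have $1\leq H_\alpha\leq n_\alpha$, since $B_\alpha$ has a vertex at each depth from $1$ to $H_\alpha$.

\subsection{Evaluating Cross Interactions}
\label{sec:cross}

Let $A_r[t]$ be the sum of $x_v$ over the vertices $v\in S$ with $d(v)=r$ and $t(v)=t$. The call computes an \emph{interaction table} $G$ with $M$ entries by one two-dimensional FFT convolution, and a \emph{correction} $E_\alpha$ for each child by a one-dimensional FFT convolution:
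\begin{align}
G_q[j]&=\sum_{r=0}^{H}\sum_{t=1}^{m}f\bigl(q+|j-t|+r\bigr)A_r[t],
&&0\leq q\leq H,\quad 1\leq j\leq m,
\label{eq:G}\\
E_\alpha[q]&=\sum_{v\in B_\alpha}f\bigl(q+d(v)\bigr)x_v,
&&0\leq q\leq H_\alpha.
\label{eq:E}
\end{align}
It returns
\begin{equation}
w^{(S)}_u=
\begin{cases}
G_0[t(u)], & u\in P,\\[2pt]
G_{d(u)}[t(u)]-E_\alpha[d(u)]+w^{(B_\alpha)}_u, & u\in B_\alpha.
\end{cases}
\label{eq:return}
\end{equation}

\subsection{Runtime for a Given Decomposition}
\label{sec:cost}

Let $\mathcal R$ be the set of all calls, identified with their subtrees. For $S\in\mathcal R$, write $P_S$ for its backbone and $m_S,H_S,M_S$ for the corresponding parameters. The algorithm reads the adjacency lists of $T$, so a traversal of $S$ costs $O(|S|+b_S)$, where $b_S$ counts the edges of $T$ that leave $S$. Define the \emph{work} of a backbone by
\begin{equation}
W(S,P)=|S|+M\log\max\{M,2\}+\sum_{\alpha}\varphi(H_\alpha).
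\label{eq:work}
\end{equation}
The following lemma is Theorem~1 of \citet{roy2026}.

\begin{lemma}[Exactness and total work]
\label{lem:cost}
If each backbone $P_S$ is found in $O(|S|+b_S)$ time, then the algorithm returns the sums in Eq.~\ref{eq:target} in time $O\bigl(\sum_{S\in\mathcal R}W(S,P_S)\bigr)$.
\end{lemma}

\subsection{Adaptive Selection: Near-Linear Runtime}
\label{sec:adaptive}

When $|S|\geq2$, the \emph{adaptive rule} finds a diameter path of $S$ and a centroid $c$, viewed as a one-vertex backbone $(c)$. Of these two it takes the one with the lower \emph{score}
\begin{equation}
\mathcal C(S,P)=W(S,P)+\sum_\alpha\varphi(n_\alpha),
\label{eq:score}
\end{equation}
and it takes the diameter path in a tie. Both scores are obtained from a constant number of traversals, so Lemma~\ref{lem:cost} applies.

If every child has at most half of the $s$ vertices of $S$, then the last sum in Eq.~\ref{eq:score} is at most $(s-1)\log(s/2+1)$. The selected backbone satisfies this same bound even when it leaves a larger child.

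\begin{lemma}[Balance of the selected backbone]
\label{lem:main}
Let $s=|S|\geq2$. The children of the backbone selected by the adaptive rule satisfy
\[
\sum_\alpha\varphi(n_\alpha)\leq(s-1)\log(s/2+1).
\]
\end{lemma}

The right side is at most $\varphi(s)-s\log2$, so the subproblem sizes add up to $O(n\log n)$. Each call does $O(\log n)$ work per vertex, and the main theorem follows.

\begin{theorem}[Worst-case runtime; Theorem~2 of \citealp{roy2026}]
\label{thm:main}
For every unweighted tree on $n\geq2$ vertices and every kernel $f$, \STADTFI with the adaptive rule computes the sums in Eq.~\ref{eq:target} exactly in $O(n\log^2n)$ time.
\end{theorem}

The bound on subproblem sizes also gives the refinement for trees whose selected backbones have small depth.

\begin{theorem}[Runtime in terms of the backbones; Theorem~3 of \citealp{roy2026}]
\label{thm:geometry}
In the setting of Theorem~\ref{thm:main}, the running time is $O\bigl(\bigl(n+\sum_{S\in\mathcal R}m_SH_S\bigr)\log n\bigr)$.
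\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

We have derived both runtime guarantees of adaptive \STADTFI from one inequality: measured by $\sum_\alpha\varphi(n_\alpha)$, the selected backbone obeys the same bound as a separator that halves the tree. The reason is a count. A diameter path that misses the centroid is charged for $(H+1)m$ table entries, which is enough to cover the centroid's table and the depths of all its large branches.

\appendix

\section{Deferred Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
\emph{Exactness.}
The entry $G_{d(u)}[t(u)]$ gives $x_v$ the weight $f\bigl(d(u)+|t(u)-t(v)|+d(v)\bigr)$. This equals $f(\dist(u,v))$ whenever $u$ and $v$ do not lie in a common child. If both lie in $B_\alpha$, then subtracting $E_\alpha[d(u)]$ cancels that weight, and by induction $w_u^{(B_\alpha)}$ supplies the correct one.

\emph{One call.}
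Substituting $r=H-\rho$ in Eq.~\ref{eq:G} gives
\[
G_q[j]=\sum_{\rho=0}^{H}\sum_{t=1}^{m}K[q-\rho,\,j-t]\,A_{H-\rho}[t],
\qquad K[a,b]=f(H+a+|b|),
\]
where $|a|\leq H$ and $|b|<m$. This convolution costs $O(M\log(2M))$. Once its terms are grouped by depth, $E_\alpha$ is a table of the same form with one column and $H_\alpha+1$ rows, so it costs $O(\varphi(H_\alpha))$. Everything else takes $O(|S|+b_S)$ time. Apart from recursion, the call therefore costs $O(W(S,P_S)+b_S)$.

\emph{Outgoing edges.}
Let $uv$ be an edge with $u\in S$ and $v\notin S$, and let $B$ be the first call on the chain from $T$ to $S$ that omits $v$. Then $uv$ is the unique edge joining $B$ to the backbone of its parent. Hence $b_S$ is at most the number of calls $B\supseteq S$. A call $B$ contains at most $|B|$ calls, because backbones are nonempty and disjoint. Counting the pairs $S\subseteq B$ gives $\sum_Sb_S\leq\sum_B|B|\leq\sum_BW(B,P_B)$.
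\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $P$ be the selected backbone, let $c$ be the centroid candidate, and put $L=\log(s/2+1)$. Call the components of $S-c$ \emph{branches}. If $c\in P$, then each child lies in a branch, so $\varphi(n_\alpha)\leq n_\alpha L$, and summing proves the claim.

Suppose that $c\notin P$. Then $H\geq1$ and $P$ is a diameter path, so all distances in $S$ are at most $m-1$. The distances from a vertex of depth $H$ to the two ends of $P$ add up to $2H+m-1$. Hence $m\geq2H+1$.

Let branch $i$ have $a_i$ vertices and depth $h_i$, measured from $c$. Number the branches so that branch $0$ contains $P$ and $a_1\geq a_2\geq\cdots$. We have $\sum_ia_i=s-1$, and every branch satisfies $h_i\leq a_i\leq s/2$ and $h_i+1\leq m$. For $i\geq1$ we also have $h_i+1\leq H$, because a path from branch $i$ to $P$ passes through $c\notin P$.

\emph{Branches with $i\leq m$.}
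Each of these has $\varphi(a_i)\leq a_iL$. Their depths add up to at most $m+m(H-1)=mH$, and the table of the centroid has $M_c\leq m$ entries. Since $m+mH=M$,
\[
M_c\log\max\{M_c,2\}+\sum_{i\leq m}\varphi(h_i)
\leq\Bigl(M_c+\sum_{i\leq m}h_i\Bigr)\log m
\leq M\log M.
\]

\emph{Branches with $i>m$, if there are any.}
The ordering gives $a_i\leq s/(m+1)\leq s/(2H+2)$, so
\[
(h_i+1)(a_i+1)=(h_i+1)a_i+h_i+1\leq(H+1)a_i+1\leq s/2+1.
\]
Since $h_i\leq a_i$, it follows that $\varphi(h_i)+\varphi(a_i)\leq a_i\log\bigl((h_i+1)(a_i+1)\bigr)\leq a_iL$.

Adding these estimates bounds the score of the centroid. As $P$ was selected,
\[
s+M\log M+\sum_\alpha\varphi(n_\alpha)
\leq\mathcal C(S,P)
\leq\mathcal C(S,(c))
\leq s+M\log M+(s-1)L.
\]
Cancelling $s+M\log M$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The list consisting of one $1$ and $s-1$ copies of $s/2+1$ has mean $(s+1)/2$. By Lemma~\ref{lem:main} and the AM--GM inequality, a call of size $s\geq2$ therefore satisfies
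\[
\sum_\alpha\varphi(n_\alpha)\leq s\log\frac{s+1}{2}=\varphi(s)-s\log2.
\]
For $s=1$ both sides are zero. Sum over all calls. Every call except $T$ is a child exactly once, so all values of $\varphi$ except $\varphi(n)$ cancel, leaving
\begin{equation}
\sum_{S\in\mathcal R}|S|\leq\frac{\varphi(n)}{\log 2}=n\log_2(n+1).
\label{eq:volume}
\end{equation}
At a call of size $s\geq2$, the table of the centroid has at most $s$ entries. The sizes of its branches add up to less than $s$, and so do their depths. Thus
\[
W(S,P_S)\leq\mathcal C(S,P_S)\leq\mathcal C(S,(c))\leq s+3s\log s.
\]
One-vertex calls have constant work, so $W(S,P_S)=O(|S|\log n)$ at every call. Lemma~\ref{lem:cost} and Eq.~\ref{eq:volume} now give the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geometry}]
Given Eq.~\ref{eq:volume}, we argue as in \citet{roy2026}. Since $M_S\leq n^2$, every logarithm in Eq.~\ref{eq:work} is $O(\log n)$. Consider a child $B=B_\alpha$ of some call. All its vertices are within distance $H_B$ of its own backbone, so its diameter is at most $2H_B+m_B-1$. Its depth below the backbone of its parent therefore satisfies $H_\alpha\leq2H_B+m_B\leq2M_B$. By Lemma~\ref{lem:cost}, the running time is $O\bigl(\sum_S|S|+\log n\sum_SM_S\bigr)$. The first sum is bounded by Eq.~\ref{eq:volume}. The backbones partition the vertices of $T$, so $\sum_SM_S=n+\sum_Sm_SH_S$.
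\end{proof}

\section{A Tree with an Unbalanced Selected Backbone}
\label{app:example}

This example is not used in the proofs. It shows that the adaptive rule need not shrink the largest subproblem by a constant factor.

Let $k$ be large and put $r=\lceil2k/\log k\rceil$. Attach $r$ leaves to the middle vertex of a path $P$ with nine vertices. Join a new vertex $c$ to that middle vertex and to the centers of two stars with $k$ vertices each. The resulting tree has $n=2k+r+10$ vertices, its only diameter path is $P$, and its only centroid is $c$. All depths and table sizes are bounded, so
\begin{align*}
\mathcal C(T,P)-\mathcal C(T,(c))
&=\varphi(2k+1)+2r\log2-2\varphi(k)-\varphi(r+9)+O(1)\\
&=2k\log2-2k+o(k)<0.
\end{align*}
The rule selects $P$, and the child containing $c$ has $2k+1=(1-o(1))n$ vertices.

\end{document}
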